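\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\Rn}{\mathfrak R_n}
\newcommand{\ball}{\mathbb B}
\newcommand{\asc}{a_{\rm sc}}
\newcommand{\Rloc}{R_{\rm loc}}
\newcommand{\famb}{\widehat f_{\rm amb}}
\newcommand{\ftan}{\widehat f_{\rm tan}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\title{Nonparametric In-Context Learning on Growing Manifold Mixtures:\\
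A Short Proof of Minimax Optimality without Tangent Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pretrained transformer can solve a regression problem from the examples in its prompt. Seo and Kim proved that such \emph{in-context learning} (ICL) is minimax optimal when the covariates lie near a growing mixture of manifolds with different dimensions, smoothness levels, and masses. Their proof estimates a tangent space, controls a Gram matrix in the estimated coordinates, and implements the resulting regression chart by chart. We give a short, self-contained proof of the same theorem that avoids all three steps. A sum of ridge regressions on ambient monomials, localized by a fixed partition of unity, already attains the rate. Once the query is included in each Gram matrix, the risk bound follows from exchangeability and a trace inequality, with no concentration argument or eigenvalue condition. Two transformer blocks with one head approximate this estimator on every bounded prompt, where the earlier construction used logarithmic depth. Direct proofs of the bound for near empirical risk minimizers (ERM) and of the matching lower bound complete the argument.
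\end{abstract}

\section{Introduction}
A transformer \citep{vaswani} that has been trained on many tasks can often handle a new one from a few demonstrations, with its weights held fixed \citep{brown}. Nonparametric regression gives a precise test of this ability. The model reads a prompt $\mathfrak s=((X_i,Y_i)_{i=1}^n;X_{n+1})$ generated by an unknown smooth function, and its error at the query is compared with the minimax risk. Optimal or nearly optimal rates are known for Euclidean covariates \citep{kim,ching,anato} and, for low smoothness, on a single manifold \citep{shen}.

Seo and Kim \citep{SK} treat noisy covariates near a union of manifolds whose number grows, and whose reach and separation shrink, with $n$. Their main result identifies the minimax rate $\Rn$ of this model and shows that a near ERM over softmax transformers attains it \citep[Theorems~1 and~4, Corollary~1]{SK}. Most of their proof constructs one good transformer. That transformer searches a grid of polynomial graphs, extracts a tangent projector, builds frames in several charts, and solves a regression problem in each. The rate itself, however, involves the geometry only through the number of small cubes needed to cover each manifold. This suggests a question:

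\begin{center}
\emph{Does a proof of minimax optimality need to estimate the geometry at all?}
\end{center}

It does not. A Taylor polynomial in tangent coordinates is also a polynomial in the ambient coordinates, so ambient monomials have the right approximation error. The obstacle to using them is that their Gram matrix is singular, or nearly so, on a thin neighborhood of a manifold. We use a form of ridge regression whose risk bound does not involve the conditioning of that matrix.

\subsection{Contribution}
\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \textbf{Aggregate lower bound.}
We recover the lower bound, for every pretraining budget, from ambient bump functions and one two-point inequality (Theorem~\ref{thm:lower}).

\item \textbf{Upper bound without tangent estimation.}
An explicit ridge estimator has risk $O(\Rn)$ (Theorem~\ref{thm:upper}). One leave-one-out computation replaces the graph search, the projector analysis, and the uniform Gram matrix estimates of \citep{SK}. This is the main simplification.

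\item \textbf{Two-block realization.}
The estimator is a Lipschitz function of the query and of sums over the prompt. One block forms the summands, and a second adds them and evaluates the function (Theorem~\ref{thm:tf}). There are no chart branches, spectral decoders, or exceptional events.

\item \textbf{The main theorem.}
We obtain the near-ERM guarantee with the assumptions, transformer class, input and output maps, and uniformity of \citep{SK}, at every depth from two to $O(\log n)$ (Theorem~\ref{thm:erm} and Corollary~\ref{cor:erm}).
\end{itemize}

Theorems~2 and~3 of \citep{SK} concern their particular tangent estimator, which our argument bypasses. So that no theorem of that paper is lost, Appendix~\ref{app:tangent} gives short proofs of these two as well. Nothing else depends on that appendix.

\paragraph{Relation to prior results.}
The model, the rate, and the main theorem are due to Seo and Kim. Bickel and Li \citep{bickel} observed that ambient local regression adapts to a manifold. Putting the query into the Gram matrix is the idea of Vovk \citep{vovk} and of Azoury and Warmuth \citep{azoury}, and the leave-one-out analysis of such predictors goes back to Forster and Warmuth \citep{forster}. Our contribution is to show that these ideas remove the geometric part of the proof, both for the estimator and for the network. Appendix~\ref{app:related} gives further credits. No result of \citep{SK} is assumed.

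\section{Problem setup}
\paragraph{Conventions.}
We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\ball(y,r)$ for an open ball of $\R^D$. For $\alpha>0$ and $p=\lceil\alpha\rceil-1$, the $\alpha$-H\"older norm of a function is the largest sup norm of its partial derivatives of order at most $p$, plus the largest $(\alpha-p)$-H\"older constant of those of order $p$. The following parameters do not vary with $n$: $D\ge2$, $0<\alpha_{\min}\le\alpha_{\max}$, $B_X,L_\M\ge1$, $c_\mu\in(0,1]$, $\kappa\in(0,1)$, and $L_{\mathcal F},B_\epsilon,\sigma_Y>0$. All quantities indexed by a component $k$ may vary with $n$. The map $\clip$ truncates to $[-L_{\mathcal F},L_{\mathcal F}]$.

\paragraph{Mixture of manifolds.}
Put $r_0=1/(4L_\M)$. For $\beta\ge2$, call a closed connected embedded manifold $\M\subset\R^D$ without boundary \emph{$\beta$-regular} if each $y\in\M$ has a neighborhood in $\M$ parametrized by
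\[
 \Psi_y(u)=y+u+\mathsf N_y(u),\qquad u\in T_y\M,\quad\|u\|<r_0 .
\]
Here $\mathsf N_y$ takes values in $T_y\M^\perp$, and $\mathsf N_y(0)=0$, $D\mathsf N_y(0)=0$. With $l=\lceil\beta\rceil-1$, its derivatives of orders $2,\dots,l$ and the $(\beta-l)$-H\"older constant of $D^l\mathsf N_y$ are at most $L_\M$. We write $\Pi_y$ for the orthogonal projector onto $T_y\M$.

\begin{assumption}[Geometry]\label{a1}
For $k\in[K_n]$, the manifold $\M_k\subset[-B_X,B_X]^D$ has dimension $d_k\in[D-1]$ and reach at least $\tau_n$. It is $\beta_k$-regular, where $\beta_k\ge\lceil\alpha_k\rceil+1$ and $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$. Distinct components are at distance at least $\delta_n>0$.
\end{assumption}

\begin{assumption}[Design and noise]\label{a2}
The label $Z$ equals $k$ with probability $\pi_k>0$. Given $Z=k$, the latent point $X^\star$ has a law $\mu_k$ on $\M_k$ whose volume density lies in $[c_\mu,c_\mu^{-1}]$, and the perturbation obeys $\|\xi\|\le\sigma_k$. The response noise obeys $|\epsilon|\le B_\epsilon$ and, given $(Z,X^\star,\xi)$, has mean zero and variance at most $\sigma_Y^2$.
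\end{assumption}

\paragraph{Tasks and observations.}
Let $\mathcal P_\star$ be the class, assumed nonempty, of laws of $(Z,X^\star,\xi,\epsilon)$ that satisfy Assumption~\ref{a2}. Let $\mathcal H$ consist of the functions $f$ on $\bigcup_k\M_k$ such that $f\circ\Psi_y$ has $\alpha_k$-H\"older norm at most $L_{\mathcal F}$ for all $k$ and $y\in\M_k$. From $n+1$ independent draws of $P\in\mathcal P_\star$, form $X_i=X_i^\star+\xi_i$ and $Y_i=f(X_i^\star)+\epsilon_i$. The prompt $\mathfrak s$ omits $Y_{n+1}$, and a predictor $g$ has risk
\[
 \mathcal E_{P,f}(g)=\E\{g(\mathfrak s)-f(X_{n+1}^\star)\}^2 .
\]
Put $B_Y=L_{\mathcal F}+B_\epsilon$ and $B_0=(B_X+1)\vee B_Y$, and let $\mathcal S_n$ be the set of prompts with all entries in $[-B_0,B_0]$. Under the next assumption, $\mathfrak s\in\mathcal S_n$ almost surely.

\begin{assumption}[Local scales]\label{a3}
Let $h_k=(n\pi_k)^{-1/(2\alpha_k+d_k)}$ and $r_n=\max_kh_k$. For large $n$ and all $k$,
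\[
 n\pi_k\ge n^\kappa,\qquad r_n\le\asc(\tau_n\wedge\delta_n),\qquad
 \sigma_k\le\asc h_k^{\alpha_k\vee1},
\]
where $0<\asc\le1/(6\sqrt D)$ is fixed.
\end{assumption}

In \citep{SK}, $\asc$ is a sufficiently small constant below $1/(64\sqrt D)$, so their setting is included.

\paragraph{Uniformity of constants.}
The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on the fixed parameters. For transformers they may also depend on the constants $A_0$ and $C_1$ introduced below. They never depend on $n,K_n,k,P,f$, the manifolds, the task distribution, or the number of training tasks.

\section{Minimax rate and oracle estimation}
\subsection{Minimax lower bound}
The rate of \citep{SK} can be written in three ways:
\begin{equation}\label{eq:rate}
 \Rn=\sum_k\pi_k(n\pi_k)^{-2\alpha_k/(2\alpha_k+d_k)}
 =\sum_k\pi_kh_k^{2\alpha_k}
 =\frac1n\sum_kh_k^{-d_k}.
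\end{equation}
The second expression is an average squared bias. The third is, up to constants, the number of cubes needed to cover the components at their own resolutions, divided by $n$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $n$ be large. There are $P^\circ\in\mathcal P_\star$ and a finitely supported law $\rho^\circ$ on $\mathcal H$ such that
\[
 \inf_g\sup_{f\in\mathcal H,\,P\in\mathcal P_\star}\mathcal E_{P,f}(g)
 \ \ge\ \inf_g\E_{f\sim\rho^\circ}\mathcal E_{P^\circ,f}(g)\ \gtrsim\ \Rn ,
\]
with infima over all measurable predictors. The last bound also holds for a predictor learned from any number of independent tasks, with or without independent randomization.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\subsection{Oracle ambient ridge estimator}
\paragraph{A fixed partition of unity.}
Let $\mathcal U_k$ be the set of points within distance $\sigma_k$ of $\M_k$. For $j=(k,z)$ with $z\in\mathbb Z^D$, define the hat function
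\[
 \chi_j(x)=\prod_{a=1}^D\bigl(1-|x_a/h_k-z_a|\bigr)_+ .
\]
Let $\mathcal J_k$ contain the indices $(k,z)$ whose hat does not vanish identically on $\mathcal U_k$, and put $\mathcal J=\bigcup_k\mathcal J_k$. All components share one feature vector $\phi(x)\in\R^q$, which lists the monomials in $x\in\R^D$ of degree less than $\lceil\alpha_{\max}\rceil$. The monomials are neither centered nor rescaled.

\begin{algorithm}[ht]
\caption{Ambient ridge estimation}\label{alg}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item For $j\in\mathcal J$ and $i\in[n+1]$, set $u_{ij}=\chi_j(X_i)\phi(X_i)$.
\item Form $G_j=\sum_{i=1}^{n+1}u_{ij}u_{ij}^\top$ and $b_j=\sum_{i=1}^{n}\chi_j(X_i)Y_iu_{ij}$.
\item \textbf{Return} $\famb=\sum_{j\in\mathcal J}\widehat f_j$, where $\widehat f_j=u_{n+1,j}^\top(I+G_j)^{-1}b_j$.
\end{enumerate}
\end{algorithm}

For a query from component $k$, only the hats of mesh $h_k$ that are positive at $X_{n+1}$ contribute. The bandwidth of the query's component is therefore the only oracle information used.

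\begin{theorem}[Oracle upper bound]\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $n$ be large. Then
\[
 \sup_{f\in\mathcal H,\,P\in\mathcal P_\star}\mathcal E_{P,f}(\famb)\lesssim\Rn .
\]
\end{theorem}

\paragraph{Why include the query in the Gram matrix?}
The matrix $G_j$ treats all $n+1$ covariates alike. The expected error at the query thus equals the expected average error over the $n+1$ points. The stochastic part of that average is controlled by the trace of a ridge smoothing matrix, which is at most $q$ for every design. Each hat costs $O(1/n)$ in addition to its bias, and \eqref{eq:rate} adds up both costs. Appendix~\ref{app:upper} gives the proof.

\section{Transformer realization}
\paragraph{Transformers.}
We use the class of \citep{SK}. A block acts on $\mathbf Z\in\R^{(n+1)\times d_E}$ by
\begin{align*}
 \mathbf Z'&=\mathbf Z+\sum_{m=1}^M\operatorname{softmax}_{\rm row}
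 \bigl(\mathbf ZQ_m(\mathbf ZK_m)^\top/\sqrt{d_E}\bigr)\mathbf ZV_m,\\
 \mathrm{Block}(\mathbf Z)&=\mathbf Z'+\mathrm{ReLU}(\mathbf Z'W_1+\mathbf 1b_1^\top)W_2+\mathbf 1b_2^\top,
\end{align*}
with $Q_m,K_m,V_m\in\R^{d_E\times d_E}$ and $W_1,W_2^\top\in\R^{d_E\times d_{\rm FFN}}$. The class $\mathcal T_M(d_E,d_{\rm FFN},L,B)$ contains all compositions $\mathrm{TF}_\theta$ of $L$ blocks whose parameters lie in $[-B,B]$.

\paragraph{Input and output interface.}
Fix an accuracy exponent $A_0>0$. The predictor is $g_\theta=\mathrm{Read}\circ\mathrm{TF}_\theta\circ\mathrm{Emb}$. Row $i$ of $\mathrm{Emb}(\mathfrak s)$ is
\[
 (X_i,\ Y_i^\circ,\ 1,\ \mathbb I\{i\le n\},\ \mathbb I\{i=n+1\},\ 0,\dots,0),
 \qquad Y_i^\circ=Y_i\,\mathbb I\{i\le n\}.
\]
The readout is a fixed function of a bounded number of reserved, initially zero, entries of the query row. We require that it take values in $[-L_{\mathcal F},L_{\mathcal F}]$, be $O(1)$-Lipschitz, and satisfy
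\begin{equation}\label{eq:read}
 \sup_{t\in\R}|\mathrm{Read}(1,t,0,\dots,0)-\clip t|\lesssim n^{-A_0/2}.
\end{equation}
The readout of \citep{SK} qualifies. It is an $O(1)$-Lipschitz approximation, to this accuracy, of the map $(w_1,v_1,w_2,v_2,\dots)\mapsto\clip\sum_j(0\vee w_j\wedge1)\clip v_j$. Clipping a single coordinate also qualifies.

\begin{theorem}[Two-block approximation]\label{thm:tf}
Let Assumptions~\ref{a1}--\ref{a3} hold. There is a constant $C_0$ such that the following is true for large $n$. If $M\ge1$, $L\ge2$, and $d_E,d_{\rm FFN},B\ge n^{C_0}$, then $\mathcal T_M(d_E,d_{\rm FFN},L,B)$ contains a transformer whose predictor $g^\circ$ satisfies
\[
 \sup_{\mathfrak s\in\mathcal S_n}|g^\circ(\mathfrak s)-\clip\famb(\mathfrak s)|\lesssim n^{-A_0/2},
 \qquad
 \sup_{f\in\mathcal H,\,P\in\mathcal P_\star}\mathcal E_{P,f}(g^\circ)\lesssim\Rn+n^{-A_0}.
\]
Its parameters depend on the hats $(\chi_j)_{j\in\mathcal J}$, but not on $f$ or $P$.
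\end{theorem}

Attention is used once, with uniform weights, to form $G_j$ and $b_j$. Since $I+G_j\succeq I$, the inversion that follows is Lipschitz for every prompt. The proof is in Appendix~\ref{app:tf}.

\section{In-context generalization}
\paragraph{Training and target tasks.}
Fix $P\in\mathcal P_\star$ and a law $\rho$ on $\mathcal H$. A task consists of a function $f\sim\rho$ and, independently, $n+1$ draws from $P$. The training data are the pairs $(\mathfrak s^{(\gamma)},Y_{n+1}^{(\gamma)})$ from $\Gamma$ independent tasks. Define
\[
 R(g)=\E_{f\sim\rho}\mathcal E_{P,f}(g),\qquad
 \widehat R_\Gamma(g)=\frac1\Gamma\sum_{\gamma=1}^\Gamma\{Y_{n+1}^{(\gamma)}-g(\mathfrak s^{(\gamma)})\}^2 .
\]
For an arbitrary constant $C_1$, choose an architecture with
\begin{equation}\label{eq:arch}
 1\le M\le C_1,\qquad 2\le L\le C_1\log(en),\qquad n^{C_0}\le d_E,d_{\rm FFN},B\le n^{C_1}.
\end{equation}
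This includes the logarithmic-depth envelope of \citep{SK}, whose size exponents are likewise sufficiently large constants. Let $\mathcal G_n$ be the set of all predictors $g_\theta$ with this architecture. A \emph{near ERM} is a measurable $\widehat g_\Gamma\in\mathcal G_n$ such that, almost surely,
\[
 \widehat R_\Gamma(\widehat g_\Gamma)\le\inf_{g\in\mathcal G_n}\widehat R_\Gamma(g)+\varepsilon_{\rm opt}
\]
for a deterministic $\varepsilon_{\rm opt}\ge0$. Let $\mathfrak H_{n,\Gamma}$ be the logarithm of the least size of a $\Gamma^{-1}$-net in $\mathcal G_n$ for the sup norm on $\mathcal S_n$. The entropy proxy used in \citep{SK} is an upper bound for this quantity.

\begin{theorem}[Near-ERM generalization]\label{thm:erm}
Let Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:arch} hold and let $n$ be large. Uniformly in $P$, $\rho$, and $\Gamma\ge1$, each near ERM obeys
\[
 \E R(\widehat g_\Gamma)\lesssim\Rn+n^{-A_0}+\frac{\mathfrak H_{n,\Gamma}+1}{\Gamma}+\varepsilon_{\rm opt}.
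\]
Moreover, $\mathfrak H_{n,\Gamma}\lesssim n^{c_{\rm ent}}\log(e\Gamma)$ for a constant $c_{\rm ent}$.
\end{theorem}

\begin{corollary}[Minimax optimality]\label{cor:erm}
Suppose also that $A_0\ge2\alpha_{\max}/(2\alpha_{\max}+1)$, $\Gamma\gtrsim n^{c_{\rm ent}}\log(en)/\Rn$, and $\varepsilon_{\rm opt}\lesssim\Rn$. Then $\E R(\widehat g_\Gamma)\lesssim\Rn$.
\end{corollary}

By Theorem~\ref{thm:lower}, no learning rule improves on this order in the worst case over $(P,\rho)$. Both statements are proved in Appendix~\ref{app:erm}.

\section{Discussion}
The upper bound uses the manifolds only through Lemma~\ref{lem:cells}. It needs a partition of unity with $O(n\Rn)$ members and bounded overlap, on each of which the task is close to a polynomial. The same argument applies to any other support with these properties.

As in \citep{SK}, the comparator's weights encode the locations and bandwidths of the components, and the size exponents depend on $D$ and $\alpha_{\max}$. We reduce the depth but do not claim smaller size exponents. Our regressions also use ambient monomials, which outnumber the intrinsic ones of \citep{SK}. It would be interesting to know when the much smaller networks of \citep{ching} have analogues for growing mixtures.

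\appendix
\section*{Appendix}

\section{Extended related work}\label{app:related}
\paragraph{Distribution-free linear prediction.}
Lemma~\ref{lem:loo} is a variant of known results that start with \citep{forster}; see \citep{mourtada} for background. The closest statement is that of Qian and Xu \citep[Appendix~A]{qian}, who treat the same predictor without the ridge penalty. We keep the penalty because it makes the predictor Lipschitz. Yang, Kuchibhotla, and Tchetgen Tchetgen \citep{yang} used the Forster--Warmuth predictor to weaken design conditions in nonparametric series regression.

\paragraph{Network approximation.}
Gluing Taylor polynomials by a partition of unity is standard on manifolds \citep{chen,schmidt}, and softmax partitions of unity appear in \citep{shi}. Lemma~\ref{lem:relu} takes the classical route through trigonometric polynomials; see \citep{hsu} for a quantitative $L^2$ version. Summation by uniform attention is used in \citep{SK,anato}, and \citep{anato} obtains constant depth for one-dimensional Besov classes. From \citep{SK} we also take the idea of treating each nonlinear step as a generic Lipschitz map of boundedly many variables.

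\paragraph{Geometry, testing, and generalization.}
The proofs of Lemmas~\ref{lem:geo} and~\ref{lem:entropy} are condensed versions of arguments in \citep{SK}. The lower bound uses Assouad's method \citep{tsybakov}, with a compactly supported noise density as in \citep{SK}. The exponential-moment argument for near ERMs is of the classical type found in \citep{barron}.

\section{Mathematical preliminaries}
From now on Assumptions~\ref{a1}--\ref{a3} hold and $n$ is large. The charts of $\M_k$ have uniformly bounded derivatives through order $\lceil\alpha_k\rceil$, and
\[
 \|D\mathsf N_y(u)\|\le L_\M\|u\|\le\tfrac14,\qquad
 \|\mathsf N_y(u)\|\le\tfrac12L_\M\|u\|^2\le\tfrac18\|u\| .
\]
Assumption~\ref{a3} gives $n^{-1}\le h_k\le r_n\le n^{-c}$, and hence
\begin{equation}\label{eq:scales}
 \sigma_k\le\asc(h_k\wedge h_k^{\alpha_k}),\qquad
 3\sqrt D\,r_n\le\Rloc:=\tfrac12(\tau_n\wedge\delta_n\wedge r_0).
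\end{equation}
We quote one geometric fact \citep[Theorem~4.18]{federer}: if a submanifold $\M$ has reach at least $\tau$, then $\operatorname{dist}(z-z',T_{z'}\M)\le\|z-z'\|^2/(2\tau)$ for all $z,z'\in\M$.

\begin{lemma}[Local graphs and masses]\label{lem:geo}
Let $y\in\M_k$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item If $z\in\bigcup_l\M_l$ and $\|z-y\|\le\Rloc$, then $z\in\M_k$ and $z=\Psi_y(\Pi_y(z-y))$.
\item $\mu_k(\ball(y,r))\asymp r^{d_k}$ for $0<r\le\Rloc$.
\end{enumerate}
\end{lemma}

\begin{proof}
Separation gives $z\in\M_k$. Put $u=\Pi_y(z-y)$, $z'=\Psi_y(u)$, and $w=z-z'$. Then $w\perp T_y\M_k$ and $\|w\|\le\frac98\Rloc<\tau_n$. A tangent vector at $z'$ has the form $v+D\mathsf N_y(u)v$ with $v\in T_y\M_k$, so its distance from $w$ is at least $\|v\|\vee(\|w\|-\|v\|/4)\ge\|w\|/2$. Federer's inequality gives $\|w\|\le\|w\|^2/\tau_n$, which forces $w=0$.

By (i), $\M_k\cap\ball(y,r)$ lies between the images under $\Psi_y$ of the tangent balls of radii $r/2$ and $r$. The Jacobian of $\Psi_y$ lies in $[1,2^D]$, so the density bounds give (ii).
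\end{proof}

\section{Minimax lower bound}\label{app:lower}
\subsection{A submodel}
Let $P^\circ$ have any admissible latent design, $\xi=0$, and independent response noise with density $\psi^2$, where
\[
 \psi(t)=b^{-1/2}\cos\bigl(\pi t/(2b)\bigr)\,\mathbb I\{|t|\le b\},\qquad b=B_\epsilon\wedge\sigma_Y .
\]
Then $P^\circ\in\mathcal P_\star$. Since $\psi$ is Lipschitz and its support has length $2b$,
\begin{equation}\label{eq:affinity}
 1-\int\psi(t-a)\psi(t-a')\,dt=\frac12\int\{\psi(t-a)-\psi(t-a')\}^2dt\lesssim(a-a')^2 .
\end{equation}

Choose a maximal $3h_k$-separated set $S_k\subset\M_k$. The balls of radius $3h_k$ around its points cover $\M_k$, so $|S_k|\gtrsim h_k^{-d_k}$ by Lemma~\ref{lem:geo}. Fix a smooth $\varphi:\R^D\to[0,1]$ that is supported in $\ball(0,1)$ and equals one on $\ball(0,1/2)$. For signs $\omega_y\in\{\pm1\}$ and a constant $\lambda>0$, set
\[
 f_\omega(x)=\lambda h_k^{\alpha_k}\sum_{y\in S_k}\omega_y\,\varphi\bigl((x-y)/h_k\bigr),\qquad x\in\M_k .
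\]
The summands have disjoint supports. As a function on $\R^D$, the right side therefore has $r$th derivatives of size $O(\lambda h_k^{\alpha_k-r})$. Put $p=\lceil\alpha_k\rceil-1$. By the chain rule, every chart pullback $F$ of $f_\omega$ obeys the same bounds for $0\le r\le p+1$. Thus its derivatives through order $p$ are $O(\lambda)$, and
\[
 \|D^pF(u)-D^pF(v)\|\lesssim\lambda h_k^{\alpha_k-p}\Bigl(1\wedge\frac{\|u-v\|}{h_k}\Bigr)
 \le\lambda\|u-v\|^{\alpha_k-p}.
\]
Hence $f_\omega\in\mathcal H$ for small $\lambda$. Let $\rho^\circ$ be the law of $f_\omega$ under independent uniform signs.

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix $y\in S_k$, a query $x\in\M_k\cap\ball(y,h_k/2)$, and all signs except $\omega_y$. The target is $\pm a$ with $a=\lambda h_k^{\alpha_k}$. Let $p_\pm$ be the corresponding densities of the $n$ examples. The two regression functions differ by at most $2a$, on a set of design probability $O(\pi_kh_k^{d_k})$. By independence and \eqref{eq:affinity},
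\[
 \int\sqrt{p_+p_-}\ge(1-Ca^2\pi_kh_k^{d_k})^n=(1-C\lambda^2/n)^n\ge\tfrac12
\]
for small $\lambda$. For a predictor $g$, put $e_\pm=\int(g\mp a)^2p_\pm$. Cauchy--Schwarz gives
\[
 a\le\int(|g-a|+|g+a|)\sqrt{p_+p_-}\le\sqrt{e_+}+\sqrt{e_-},
\]
so $(e_++e_-)/2\ge a^2/4$. The disjoint balls $\ball(y,h_k/2)$, $y\in S_k$, have total $\mu_k$-mass at least $c$ by Lemma~\ref{lem:geo}. Averaging over the other signs and the query gives
\[
 \E_{f\sim\rho^\circ}\mathcal E_{P^\circ,f}(g)\gtrsim\sum_k\pi_kh_k^{2\alpha_k}=\Rn .
\]
Training tasks and auxiliary randomness are independent of the target task, so the same bound applies conditionally on them. \qed

\section{Ambient ridge estimator}\label{app:upper}
\subsection{Auxiliary lemmas}

\begin{lemma}[Polynomial approximation on few cells]\label{lem:cells}
Let $P\in\mathcal P_\star$, $f\in\mathcal H$, and $X=X^\star+\xi$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
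\item Almost surely $\sum_{j\in\mathcal J}\chi_j(X)=1$. At most $2^D$ terms are nonzero, and all have $j\in\mathcal J_Z$.
\item $|\mathcal J_k|\lesssim h_k^{-d_k}$. In particular, $|\mathcal J|\lesssim n\Rn\le n$.
\item For $j\in\mathcal J_k$ there is $w_j\in\R^q$ with $\|w_j\|\lesssim1$ such that $|f(X^\star)-w_j^\top\phi(X)|\lesssim h_k^{\alpha_k}$ almost surely on $\{\chi_j(X)>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=(k,z)\in\mathcal J_k$, choose $y_j\in\M_k$ within $\sigma_k$ of a point where $\chi_j>0$. If $\chi_j(X)>0$, then \eqref{eq:scales} gives
\[
 \|X^\star-y_j\|\le2\sqrt D\,h_k+\sigma_k+\sigma_Z\le\Rloc .
\]
By Lemma~\ref{lem:geo}, $Z=k$, and so $\|X^\star-y_j\|\le3\sqrt D\,h_k$. The full family of hats of mesh $h_Z$ sums to one, with at most $2^D$ nonzero terms at any point. The hats omitted from $\mathcal J_Z$ vanish at $X\in\mathcal U_Z$. This proves (i).

Since $\|y_j-h_kz\|_\infty\le2h_k$, no point lies in more than $7^D$ of the balls $\ball(y_j,h_k)$, $j\in\mathcal J_k$. Each has $\mu_k$-mass at least $ch_k^{d_k}$, which proves (ii).

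Let $Q$ be the Taylor polynomial of $f\circ\Psi_{y_j}$ at zero, of degree $\lceil\alpha_k\rceil-1$. Define $w_j$ by
\[
 w_j^\top\phi(x)=Q\bigl(\Pi_{y_j}(x-y_j)\bigr),\qquad x\in\R^D .
\]
The point $y_j$ and the coefficients of $Q$ are bounded, so $\|w_j\|\lesssim1$. On $\{\chi_j(X)>0\}$, Lemma~\ref{lem:geo}(i) and Taylor's theorem give $|f(X^\star)-w_j^\top\phi(X^\star)|\lesssim h_k^{\alpha_k}$. Finally, $\|\phi(X)-\phi(X^\star)\|\lesssim\sigma_k\le h_k^{\alpha_k}$.
\end{proof}

\begin{lemma}[Leave-one-out ridge bound]\label{lem:loo}
Let $(u_i,F_i,e_i)_{i\in[N]}$ be i.i.d.\ in $\R^q\times\R\times\R$ with $\E[e_i\mid u_i,F_i]=0$. Put $y_i=F_i+e_i$, and suppose $|e_i|,|y_i|\le B_Y$. Define
\[
 \widehat y_i=u_i^\top\Bigl(I+\sum_{l=1}^Nu_lu_l^\top\Bigr)^{-1}\sum_{l\ne i}y_lu_l .
\]
Then, for every $w\in\R^q$,
\[
 \E(\widehat y_N-F_N)^2\le3\,\E(F_1-w^\top u_1)^2+\frac{3\|w\|^2+6B_Y^2q}{N}.
\]
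\end{lemma}

\begin{proof}
Let $U$ have rows $u_i^\top$, and put $H=U(I+U^\top U)^{-1}U^\top$. This symmetric matrix has rank at most $q$ and eigenvalues in $[0,1]$, so $\tr H^2\le q$. In $\R^N$,
\[
 \widehat y-F=(HF-F)+He-(H_{ii}y_i)_{i\in[N]} .
\]
We bound the three terms. First, $HF=Uv$ for the minimizer $v$ of $\|F-Uv\|^2+\|v\|^2$, so
\[
 \|HF-F\|^2\le\|F-Uw\|^2+\|w\|^2 .
\]
Second, the $e_i$ are independent and centered given $(U,F)$, so $\E\|He\|^2\le B_Y^2\,\E\tr H^2\le B_Y^2q$. Third, $\sum_iH_{ii}^2y_i^2\le B_Y^2\tr H^2\le B_Y^2q$. The result follows because exchangeability gives $\E(\widehat y_N-F_N)^2=N^{-1}\E\|\widehat y-F\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
For $j\in\mathcal J_k$, apply Lemma~\ref{lem:loo} with $N=n+1$ and
\[
 u_i=u_{ij},\qquad F_i=\chi_j(X_i)f(X_i^\star),\qquad e_i=\chi_j(X_i)\epsilon_i,\qquad w=w_j .
\]
Then $\widehat y_N=\widehat f_j$. Put $\Delta_j=\widehat f_j-\chi_j(X_{n+1})f(X_{n+1}^\star)$. Lemma~\ref{lem:cells}(iii) and $\chi_j^2\le\chi_j$ give
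\[
 \E\Delta_j^2\lesssim h_k^{2\alpha_k}\,\E\chi_j(X)+1/n .
\]
Note that $\Delta_j=0$ when $\chi_j(X_{n+1})=0$. By Lemma~\ref{lem:cells}(i), the error $\famb-f(X_{n+1}^\star)=\sum_j\Delta_j$ has at most $2^D$ nonzero terms, and $\sum_{j\in\mathcal J_k}\E\chi_j(X)=\pi_k$. Lemma~\ref{lem:cells}(ii) and \eqref{eq:rate} now give
\[
 \mathcal E_{P,f}(\famb)\le2^D\sum_{j\in\mathcal J}\E\Delta_j^2
 \lesssim\sum_k\Bigl(\pi_kh_k^{2\alpha_k}+\frac{h_k^{-d_k}}n\Bigr)=2\Rn ,
\]
as claimed. \qed

\section{Transformer approximation}\label{app:tf}
\subsection{Approximation primitives}

\begin{lemma}[One hidden layer]\label{lem:relu}
Let $S\ge2$, and let $F:\R^m\to[-S,S]$ be $S$-Lipschitz. Some ReLU network with one hidden layer is within $1/S$ of $F$ on $[-S,S]^m$ and has width and parameter magnitudes at most $S^{C(m)}$.
\end{lemma}

\begin{proof}
The function $G(t)=F(S\arcsin\sin t_1,\dots,S\arcsin\sin t_m)$ is $S^2$-Lipschitz and $2\pi$-periodic in each variable, and $F(z)=G(z/S)$ on $[-S,S]^m$. The Fej\'er kernel $\sin^2(Tt/2)/\{2\pi T\sin^2(t/2)\}$ is a probability density on $[-\pi,\pi]$ and a trigonometric polynomial of degree $T-1$. It is at most $\pi/(2Tt^2)$, so its second moment is at most $\pi^2/T$. Convolving $G$ with it in each variable changes $G$ by at most $\pi S^2\sqrt{m/T}$. This is at most $1/(2S)$ for $T=\lceil4\pi^2mS^6\rceil$.

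The convolution is a sum of at most $(2T)^m$ terms $a\cos(\nu^\top t+b)$ with $|a|\le S$, $\|\nu\|_\infty<T$, and $|b|\le\pi$. For $t\in[-1,1]^m$, the arguments lie in $[-mT-\pi,mT+\pi]$. On this interval replace the cosine by its piecewise linear interpolant of mesh $\eta=\{2S^2(2T)^m\}^{-1}$. The total additional error is at most $1/(2S)$. The interpolant is a constant plus $O(mT/\eta)$ shifted ReLUs with coefficients in $[-2,2]$, which gives the size bounds.
\end{proof}

Call a real function on a subset of $\R^m$ \emph{tame} if $m\le C$ and its sup norm and Lipschitz constant are at most $n^C$. Vector and matrix functions are treated entrywise. We always extend a tame function to $\R^m$ with the same bounds, by truncating $z\mapsto\inf_y\{F(y)+\Lip(F)\|z-y\|\}$ \citep{mcshane}.

A \emph{round} enlarges an array with $n+1$ rows in two steps.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
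\item Append to every row the sums of some of the columns.
\item Append further entries, each a sum of tame functions of entries already in that row. All rows use the same functions.
\end{enumerate}
At most $n^C$ columns and summands are allowed, and one constant $C$ serves for all the functions.

\begin{lemma}[One block per round]\label{lem:round}
Fix $L$ and $A>0$. An array obtained from the data and marker columns of $\mathrm{Emb}(\mathfrak s)$ by $L$ rounds can be computed, to entrywise error $n^{-A}$ on all of $\mathcal S_n$, by a transformer with $L$ blocks, one head, and $d_E,d_{\rm FFN},B\le n^{O(1+A)}$.
\end{lemma}

\begin{proof}
Assign each appended column its own zero column of the embedding. Residual connections then preserve all earlier columns. With zero query and key matrices, all attention weights equal $1/(n+1)$, so a value matrix with entries in $\{0,n+1\}$ performs (a) exactly. For (b), place the networks of Lemma~\ref{lem:relu} side by side in the feed-forward layer, with a common parameter $S$.

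All exact entries are polynomially bounded. Take $S$ larger than this bound plus one, and larger than the bounds on the tame functions. Let $e_l$ be the largest error after $l$ blocks, so that $e_0=0$. After the next step (a), the error is at most $(n+1)e_l$. If this is at most one, each computed argument $\widetilde z$ lies in $[-S,S]^m$, and the network $\widetilde F$ for $F$ satisfies
\[
 |\widetilde F(\widetilde z)-F(z)|\le1/S+\Lip(F)\|\widetilde z-z\| .
\]
Thus $e_{l+1}\le n^{C'}(e_l+1/S)$, with $C'$ independent of $S$. Taking $S=n^{A+C''}$ for a large constant $C''$ closes the induction and gives $e_L\le n^{-A}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tf}}
Algorithm~\ref{alg} takes two rounds. The first skips (a) and appends to row $i$ the entries of
\[
 u_{ij},\qquad u_{ij}u_{ij}^\top,\qquad\chi_j(X_i)Y_i^\circ u_{ij}\qquad(j\in\mathcal J).
\]
There are $O(n)$ of them. They are tame functions of $(X_i,Y_i^\circ)\in[-B_0,B_0]^{D+1}$ because $h_k\ge1/n$.

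The second round sums the last two families to obtain $G_j$ and $b_j$. It then appends the entries $1$ and $\sum_ju_{ij}^\top(I+G_j)^{-1}b_j$. The map $(u,G,b)\mapsto u^\top(I+G)^{-1}b$ is tame on the set where $G\succeq0$ and all entries are $O(n)$. Indeed, on that set $\|(I+G)^{-1}\|\le1$, and
\[
 (I+G)^{-1}-(I+G')^{-1}=(I+G)^{-1}(G'-G)(I+G')^{-1}.
\]
In the query row the two final entries are $(1,\famb)$. Store them in the first two readout coordinates, and apply Lemma~\ref{lem:round} with $A=A_0/2$. The Lipschitz property of the readout and \eqref{eq:read} give the uniform bound. Unused heads, coordinates, hidden units, and blocks receive zero parameters; a zero block is the identity. Since $|f|\le L_{\mathcal F}$, clipping does not increase the error, and Theorem~\ref{thm:upper} gives the risk bound. \qed

\section{In-context generalization}\label{app:erm}
\subsection{Entropy bound}

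\begin{lemma}\label{lem:entropy}
Under \eqref{eq:arch}, $\mathfrak H_{n,\Gamma}\lesssim P_n\{\log^3(en)+\log\Gamma\}$, where $P_n\le n^C$ is the number of parameters.
\end{lemma}

\begin{proof}
Use entrywise maximum norms, and put $\Lambda=\max\{n+1,M,d_E,d_{\rm FFN},B,B_0\}$. Attention rows are probability vectors. The attention sublayer therefore multiplies a norm bound $r\ge1$ by at most $1+\Lambda^3\le\Lambda^4$, and the feed-forward sublayer multiplies it by at most $\Lambda^5$. On $\mathcal S_n$, all hidden states are thus bounded by $\Lambda^{9L+1}$.

If $p=\operatorname{softmax}(z)$, the derivative in direction $v$ has entries $p_i(v_i-p^\top v)$, so softmax is $2$-Lipschitz. Each head and each feed-forward layer consists of a fixed number of softmax maps, ReLUs, sums, and matrix products of inner dimension at most $\Lambda$. On these bounded states, a block is therefore $\Lambda^{O(L)}$-Lipschitz jointly in its input and its parameters. Composing $L$ blocks and the readout shows that $\theta\mapsto g_\theta(\mathfrak s)$ is $\Lambda^{O(L^2)}$-Lipschitz, uniformly on $\mathcal S_n$. A grid in $[-B,B]^{P_n}$ with $\Gamma\Lambda^{O(L^2)}$ points per coordinate gives the required net. Finally, $L^2\log\Lambda\lesssim\log^3(en)$.
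\end{proof}

\subsection{Proofs of Theorem~\ref{thm:erm} and Corollary~\ref{cor:erm}}
For one task write $F=f(X_{n+1}^\star)$. For $g\in\mathcal G_n$, define
\[
 \ell_g=\{Y_{n+1}-g(\mathfrak s)\}^2-\epsilon_{n+1}^2
 =\{g(\mathfrak s)-F\}\{g(\mathfrak s)-F-2\epsilon_{n+1}\}.
\]
The noise $\epsilon_{n+1}$ is centered given $(\mathfrak s,F)$, so $\E\ell_g=R(g)$. With $v=4B_Y^2$ we also have $|\ell_g|\le v$ and $\E\ell_g^2\le vR(g)$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ yields
\[
 \E e^{-\ell_g/(2v)}\le1-\frac{R(g)}{4v}\le e^{-R(g)/(4v)} .
\]
Let $\bar\ell_g$ be the average of $\ell_g$ over the training tasks, and put $\Xi_g=R(g)-2\bar\ell_g$. By independence, $\E\exp\{\Gamma\Xi_g/(4v)\}\le1$. For a smallest $\Gamma^{-1}$-net $\mathcal N\subset\mathcal G_n$, Jensen's inequality gives
\[
 \E\max_{g\in\mathcal N}\Xi_g
 \le\frac{4v}\Gamma\log\sum_{g\in\mathcal N}\E e^{\Gamma\Xi_g/(4v)}
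 \le\frac{4v\,\mathfrak H_{n,\Gamma}}\Gamma .
\]
The map $g\mapsto\ell_g$ is $4B_Y$-Lipschitz in sup norm, so $\Xi_{\widehat g_\Gamma}\le\max_{\mathcal N}\Xi_g+12B_Y/\Gamma$. The difference $\widehat R_\Gamma(g)-\bar\ell_g$ does not depend on $g$. Hence $\bar\ell_{\widehat g_\Gamma}\le\bar\ell_{g^\circ}+\varepsilon_{\rm opt}$ for the predictor $g^\circ$ of Theorem~\ref{thm:tf}, and
\[
 \E R(\widehat g_\Gamma)=\E\bigl[\Xi_{\widehat g_\Gamma}+2\bar\ell_{\widehat g_\Gamma}\bigr]
 \le2R(g^\circ)+\frac{4v\,\mathfrak H_{n,\Gamma}+12B_Y}\Gamma+2\varepsilon_{\rm opt}.
\]
Theorem~\ref{thm:tf} and Lemma~\ref{lem:entropy} now prove Theorem~\ref{thm:erm}.

For the corollary, $1\le n\pi_k\le n$ and $d_k\ge1$ give $\Rn\ge n^{-2\alpha_{\max}/(2\alpha_{\max}+1)}\ge n^{-A_0}$. In particular, the stated threshold for $\Gamma$ is polynomial in $n$. Since $\log(e\Gamma)/\Gamma$ decreases on $[1,\infty)$, the entropy term is $O(\Rn)$ above that threshold. \qed

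\section{Tangent local polynomial estimator}\label{app:tangent}
The proof of the main theorem is now complete. This appendix recovers the two statements of \citep{SK} about their own estimator. The proof is short because a projector at a small constant distance from the true one already provides valid coordinates. No rate of tangent estimation is needed.

\subsection{The estimator}
The query $x=X_{n+1}$ lies in exactly one tube $\mathcal U_k$. Drop the index $k$ from $h,d,\alpha,\sigma$, and put $s=\lceil\alpha\rceil$, $p=s-1$, and $m=n\pi_kh^d=h^{-2\alpha}\ge n^c$. For $i\le n$, let $z_i=(X_i-x)/h$ and $A_i=1\wedge(2-2\|z_i\|_1)_+$.

A candidate $\vartheta=(a,\Pi_\vartheta,T_2,\dots,T_s)$ consists of a vector with $\|a\|\le1$, a rank-$d$ orthogonal projector, and symmetric multilinear maps $T_l:(\R^D)^l\to\R^D$ of norm at most $2L_\M$. Let $\mathcal Q$ be any fixed $n^{-1}$-net of the candidates with $|\mathcal Q|\le n^C$. For $\vartheta\in\mathcal Q$, set
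\begin{gather*}
 R_\vartheta(z)=a+(I-\Pi_\vartheta)z-\sum_{l=2}^sT_l\{(\Pi_\vartheta z)^{\otimes l}\},\qquad
 L_\vartheta=\frac{h^2}n\sum_iA_i\|R_\vartheta(z_i)\|^2,\\
 \omega_\vartheta=\bigl(n^{-3}-L_\vartheta+\min_{\vartheta'}L_{\vartheta'}\bigr)_+,\qquad
 \bar P=\sum_\vartheta\omega_\vartheta\Pi_\vartheta\Big/\sum_\vartheta\omega_\vartheta .
\end{gather*}
Let $\widehat\Pi$ project onto the top $d$ eigenvectors of $\bar P$, with ties broken measurably. Put $\Phi(z)=(z^\nu/\nu!)_{|\nu|\le p}$, $\Phi_i=\Phi(\widehat\Pi z_i)$, and $W_i=A_i(1-\|\widehat\Pi z_i\|_1)_+$. Up to a common factor in $G$ and $b$, which cancels, Algorithm~1 of \citep{SK} is
\[
 G=\frac1m\sum_iW_i\Phi_i\Phi_i^\top,\qquad b=\frac1m\sum_iW_iY_i\Phi_i,\qquad
 \ftan=\clip\bigl(\Phi(0)^\top G^\dagger b\bigr).
\]

\begin{proposition}[{\citep[Theorems~2 and~3]{SK}}]\label{prop:tan}
Suppose, as in \citep{SK}, that $\asc$ is sufficiently small in terms of the fixed parameters. For large $n$, $\sup_{f,P}\mathcal E_{P,f}(\ftan)\lesssim\Rn$. Moreover, some transformer with four blocks, one head, and $d_E,d_{\rm FFN},B\le n^C$ satisfies $\sup_{f,P}\E\{g_\theta(\mathfrak s)-\ftan\}^2\lesssim n^{-A_0}$.
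\end{proposition}

\subsection{Proof of Proposition~\ref{prop:tan}}
Condition on the query's label $k$, latent point $x^\star$, and perturbation. Write $T=T_{x^\star}\M_k$, $\Pi=\Pi_{x^\star}$, $\Psi=\Psi_{x^\star}$, and $\eta=3\asc$. The constants below do not depend on $\eta$. For a polynomial $Q$ on $\R^D$ of degree at most $s$, let $\|Q\|$ and $\|Q\|_T$ be its sup norms on the unit balls of $\R^D$ and $T$. We use the equivalence of norms on spaces of such polynomials throughout.

\paragraph{The design event.}
If $A_i>0$, Lemma~\ref{lem:geo} gives $Z_i=k$, $\|X_i^\star-x^\star\|<2h$, and $X_i^\star=\Psi(ht_i)$ with $t_i\in T$, $\|t_i\|\le2$. In particular, $\E\sum_iA_i\le Cm$. Every observation with such a representation satisfies
\[
 \|z_i-t_i\|\le2L_\M h+2\asc\le\eta .
\]
Let $\mathcal I$ be the set of $i\le n$ with $X_i^\star=\Psi(ht_i)$ and $\|t_i\|\le r:=1/(4\sqrt D)$. If $\eta\le r$, then $A_i=1$ and $W_i\ge1/2$ on $\mathcal I$. The density bound gives
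\[
 \E\sum_{i\in\mathcal I}Q(t_i)^2\ge c_\mu m\int_{t\in T,\,\|t\|\le r}Q(t)^2\,dt\ge cm\|Q\|_T^2 .
\]
By Bernstein's inequality, a sum of independent terms bounded by one, with total variance at most $Cm$, is within $\varepsilon m$ of its mean except with probability $2\exp\{-\varepsilon^2m/(2C+2\varepsilon)\}$. Apply this with a small constant $\varepsilon$ to $\sum_iA_i$ and to the sums $\sum_{i\in\mathcal I}t_i^\nu$, $|\nu|\le2s$, in orthonormal coordinates of $T$. We obtain an event $\mathcal A$, not involving the response noise and of probability at least $1-Ce^{-cm}$, on which
\[
 |\mathcal I|\le\sum_iA_i\le Cm,\qquad\sum_{i\in\mathcal I}Q(t_i)^2\ge cm\|Q\|_T^2\quad\text{for all }Q .
\]
We work on $\mathcal A$. Since $|Q(z_i)-Q(t_i)|\le C\eta\|Q\|$ on $\mathcal I$,
\begin{equation}\label{eq:norming}
 \|Q\|_T\le C\Bigl(\frac1m\sum_{i\in\mathcal I}Q(z_i)^2\Bigr)^{1/2}+C\eta\|Q\| .
\end{equation}

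\paragraph{The projector.}
A net point nearest to the flat candidate $(0,\Pi,0,\dots,0)$ has residual at most $\eta+C/n\le2\eta$ whenever $A_i>0$. Hence $\omega_\vartheta>0$ implies
\[
 \sum_iA_i\|R_\vartheta(z_i)\|^2\le C\eta^2m+(nh)^{-2}\le C\eta^2m
\]
for large $n$. Apply \eqref{eq:norming} to the coordinates of $R_\vartheta$, which have bounded coefficients. It follows that the linear part of $R_\vartheta$ on $T$, namely $(I-\Pi_\vartheta)|_T$, has norm $O(\eta)$. The two projectors have equal rank, so $\|\Pi_\vartheta-\Pi\|_F^2=2\|(I-\Pi_\vartheta)\Pi\|_F^2\le C\eta^2$. Averaging gives $\|\bar P-\Pi\|\le C\eta$. By Weyl's inequality, $d$ eigenvalues of $\bar P$ are within $C\eta$ of one and the rest are within $C\eta$ of zero. Therefore $\|\widehat\Pi-\bar P\|\le C\eta$ and $\|\widehat\Pi-\Pi\|\le C\eta$.

\paragraph{The regression weights.}
The space $V=\operatorname{span}\{\Phi(\widehat\Pi z):z\in\R^D\}$ contains $\Phi(0)$ and the range of $G$. For $w\in V$, write $Q(z)=w^\top\Phi(\widehat\Pi z)=\widetilde w^\top\Phi(z)$. The identity $Q(z)=Q(\widehat\Pi z)$ has two consequences. First, $\widetilde w-w\perp V$, so $\|w\|\le\|\widetilde w\|\le C\|Q\|$. Second, $\|Q\|\le\|Q\|_T+C\eta\|Q\|$. For small $\eta$, these bounds and \eqref{eq:norming} give $w^\top Gw\ge c_0\|w\|^2$ with a constant $c_0>0$. Thus $G$ has range $V$, and its nonzero eigenvalues are at least $c_0$.

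It follows that $\Phi(0)^\top G^\dagger b=\sum_i\lambda_iY_i$, where the weights $\lambda_i=m^{-1}W_i\Phi(0)^\top G^\dagger\Phi_i$ satisfy
\begin{equation}\label{eq:weights}
 |\lambda_i|\le CA_i/m,\qquad\sum_i\lambda_i\Phi_i=GG^\dagger\Phi(0)=\Phi(0).
\end{equation}

\paragraph{The risk.}
For small $\eta$, the map $\widehat\Pi:T\to\operatorname{Im}\widehat\Pi$ has an inverse $J$ with $\|J\|\le2$. Put $\zeta(u)=J\widehat\Pi(\Psi(u)-x^\star)$. Then $\zeta(0)=0$, $D\zeta(0)=\mathrm{Id}$, and $\zeta$ has bounded derivatives through order $s$. On polynomials of degree at most $p$ on $T$, let $\mathsf L$ send $Q$ to the degree-$p$ Taylor polynomial of $Q\circ\zeta$ at zero. This linear map is bounded, and $\mathrm{Id}-\mathsf L$ strictly raises the lowest degree of a polynomial. Hence $\mathsf L^{-1}=\sum_{l=0}^p(\mathrm{Id}-\mathsf L)^l$ is bounded.

Applying $\mathsf L^{-1}$ to the Taylor polynomial of $f\circ\Psi$ gives a polynomial $Q$ with bounded coefficients such that $|f(\Psi(u))-Q(\zeta(u))|\le C\|u\|^\alpha$. In particular, $Q(0)=f(x^\star)$. When $A_i>0$ we have $\|\zeta(ht_i)-hJ\widehat\Pi z_i\|\le4\sigma$, and so
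\[
 f(X_i^\star)=Q(hJ\widehat\Pi z_i)+O(h^\alpha).
\]
The main term is a polynomial of degree at most $p$ in $\widehat\Pi z_i$. Condition on all $(Z_i,X_i^\star,\xi_i)$. By \eqref{eq:weights}, $\sum_i\lambda_iY_i$ has bias $O(h^\alpha)$ and variance $O(1/m)=O(h^{2\alpha})$. Because of clipping, $\mathcal A^c$ contributes $O(e^{-cm})=O(1/m)$ to the risk. Averaging over the query proves the first claim.

\paragraph{The transformer.}
Put $\varphi_1(t)=1\wedge(3t-1)_+$ and $\varphi_2(t)=t/(t^2\vee c_0^2)$. On $\mathcal A$, we have $\widehat\Pi=\varphi_1(\bar P)$ and $G^\dagger=\varphi_2(G)$. Make these substitutions for every prompt. This changes the clipped estimate with probability at most $Ce^{-cn^c}\lesssim n^{-A_0}$. Both matrix functions are bounded and Lipschitz. Indeed, for symmetric $U,U'$ with orthonormal eigenpairs $(a_l,v_l)$ and $(a'_{l'},v'_{l'})$,
\[
 \|\varphi(U)-\varphi(U')\|_F^2=\sum_{l,l'}\{\varphi(a_l)-\varphi(a'_{l'})\}^2(v_l^\top v'_{l'})^2
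 \le\Lip(\varphi)^2\|U-U'\|_F^2 .
\]
For fixed $k$, four rounds compute the modified estimate.
\begin{enumerate}[itemsep=1pt]
\item Append $\mathbb I\{i=n+1\}X_i$.
\item Sum to obtain $x$. Append $\mathbb I\{i\le n\}A_iz_i^\nu$ for $|\nu|\le2s$.
\item Sum these moments. Each $L_\vartheta$ is linear in the sums, with bounded coefficients. Since $|\mathcal Q|\le n^C$ and $\sum_\vartheta\omega_\vartheta\ge n^{-3}$, the matrix $\varphi_1(\bar P)$ is a tame function of them. Append $\mathbb I\{i\le n\}W_i\Phi_i\Phi_i^\top/m$ and $W_iY_i^\circ\Phi_i/m$, which are therefore tame.
\item Sum to obtain $G$ and $b$. Append $1$ and $\Phi(0)^\top\varphi_2(G)b$ in the readout coordinates.
\end{enumerate}
The functions in rounds 2--4 depend on $k$. Pad them to common dimensions, and include $x\in\mathcal U_k$ among their arguments. Distinct tubes are at distance at least $\delta_n-2\max_k\sigma_k\ge1/n$, so the versions for different $k$ combine into a single tame function. Lemma~\ref{lem:round} and \eqref{eq:read} prove the second claim. \qed

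\end{document}
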